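# Aggregating partial rankings when most graders collude, with applications to peer grading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal peer grading, each of $n$ students ranks $k$ papers by her classmates, and these partial rankings are merged into a global one. Caragiannis, Krimpas, and Voudouris proved that Borda count misorders an $O(1/k)$ fraction of the pairs when everybody grades perfectly. We determine how small the error can be when only an $\alpha$ fraction of the students is reliable, the reliable students are noisy, and all others collude with full information. Up to factors polylogarithmic in $k$, the optimal error is
$$k^{-1-1/t},\qquad t=\max\{1,\lfloor\log_2(1/\alpha)\rfloor\}.$$
Thus the exponent is unaffected by collusion as long as more than a quarter of the class is reliable, and it jumps at $\alpha=1/4,1/8,1/16,\dots$. For $\alpha\le 1/2$ the instructor has to read some papers, but a number polynomial in $k$ suffices however large the class is. The lower bound applies to every way of distributing the papers. The upper bound is information-theoretic: our rule takes exponential time.

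## 1 Introduction

Large online courses cannot afford professional grading of proofs and essays, so they ask students to grade each other. In *ordinal peer grading* [3, 13], every student ranks a bundle of $k$ papers, and an aggregation rule turns the reports into a ranking of the whole class. Caragiannis, Krimpas, and Voudouris [3] showed that the accuracy of this process need not depend on the size of the class. With perfect graders and suitable bundles, Borda count gets only an $O(1/k)$ fraction of the pairwise relations wrong. From experiments, they conjectured error $O(1/k^2)$ for another rule, random serial dictatorship, but found that rule to be fragile under noise. They also pointed out that the graders compete with the students they grade. How much accuracy survives if graders lie, and coordinate their lies? And what if the liars are the majority?

Most work on the subject describes unreliable graders statistically. The experiments in [3] use the Mallows model, and the follow-up paper [4] optimizes over a class of simple rules for a known noise matrix. For $N$ independent noisy pairwise comparisons, Mao, Weed, and Rigollet [11] show that the optimal error is of order $n/N$, which is $1/k^2$ when $N\approx nk^2$. They allow an adversary to correct mistakes, but not to introduce them.

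Two papers on crowdsourcing are closest to ours. Steinhardt, Valiant, and Charikar [14] allow all but an $\alpha$ fraction of the raters to be adversarial, and let a manager rate a few items afterwards. This is now called semi-verified learning [6], and we adopt their adversary. They select the top items from noisy cardinal ratings in polynomial time, with a loss of order $k^{-1/4}$. Meister and Valiant [12] consider workers who each label $r$ binary items. With noiseless reliable workers, they show that almost all labels can be recovered exactly when $\alpha>2^{-r}$, but their positive result uses more than $n^r$ workers for $n$ items. Peer grading has only $n$ workers, and this scarcity is what produces the exponents below.

In our model, the ground truth and the set of reliable students are arbitrary, but they are fixed before the papers are distributed. Reliable students follow the Mallows model, as in [3], with unknown individual qualities bounded away from $1/2$. The other students see everything and report anything they like. We prove that the optimal error is as follows, up to polylogarithmic factors.

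| reliable fraction | optimal error | instructor needed |
|---|---|---|
| $1/2<\alpha\le 1$ | $k^{-2}$ | no |
| $1/4<\alpha\le 1/2$ | $k^{-2}$ | yes |
| $1/8<\alpha\le 1/4$ | $k^{-3/2}$ | yes |
| $2^{-t-1}<\alpha\le 2^{-t}$, $t\ge3$ | $k^{-1-1/t}$ | yes |

In particular, for large $k$, any constant fraction of noisy but reliable students suffices to beat the guarantee that [3] obtains from a class of perfect graders.

Here is the reason for the formula. If $\alpha\le2^{-t}$, the liars can completely hide $t$ bits per bundle, and there is always a set of about $k^{-1-1/t}n$ papers that meets no bundle more than $t$ times. Conversely, a set of $\rho n$ papers meets about $n(k\rho)^{t+1}$ random bundles $t+1$ times. Once $\rho$ is somewhat larger than $k^{-1-1/t}$, this exceeds the number of bits needed to describe the set. The main work is to turn that count into an aggregation rule that resists every strategy of the liars. We do so in Section 3. The lower bounds are in Section 4, where we also show that the optimal error becomes about $1/k$ if students can be corrupted after the papers are distributed. Section 5 discusses limitations.

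## 2 Problem statement, terminology and notation

We identify the students and their papers with $[n]$. Following [3], an *$(n,k)$-bundle graph* gives each student $b$ a bundle $B_b$ of $k$ papers other than her own, so that each paper lies in $k$ bundles. A *ranking* is a bijection $[n]\to\{1/n,2/n,\dots,1\}$. The *inversion graph* of two rankings consists of the pairs that they order differently. The *error* of a ranking is the fraction of the $\binom n2$ pairs on which it differs from the ground truth $x$.

Fix $\alpha\in(0,1]$ and $q\in(1/2,1]$, both known to the designer. Grading proceeds as follows.

1. An adversary fixes $x$, a set $S$ of at least $\alpha n$ *reliable* students, and a quality $q_b\in[q,1]$ for each $b\in S$.
2. Without seeing these, the designer draws a bundle graph.
3. Each $b\in S$ independently reports an order of $B_b$. An order with $i$ inversions relative to $x$ has probability proportional to $((1-q_b)/q_b)^i$. Equivalently, she rearranges the correct order by a random permutation $\xi_b$ of the $k$ positions, independent of the graph.
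4. The adversary sees all of the above and writes the remaining reports.
5. The instructor selects at most $m$ papers, possibly adaptively, and learns their true order. The aggregation rule then outputs a ranking.

A *scheme* consists of the designer's choices in steps 2 and 5. Its error is the expected error of its output against the worst adversary.

Throughout, $t=\max\{1,\lfloor\log_2(1/\alpha)\rfloor\}$, $d=t+1$, and $\ell=\ln k$. Note that $\alpha>2^{-d}$. We assume that $k$ is large enough in terms of $\alpha$ and $q$, and that $n\ge k^{4t+37}$. Asymptotic notation refers to $k\to\infty$, uniformly in $n$, with constants depending on $\alpha$ and $q$.

We use the random bundle graph of [4]. Let $\pi_0$ be the identity. For $j=1,\dots,k$, choose $\pi_j$ uniformly among the permutations of $[n]$ that differ everywhere from each of $\pi_0,\dots,\pi_{j-1}$. Set $B_b=(\pi_1(b),\dots,\pi_k(b))$.

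Our first lemma lets us calculate as if the bundles were independent. A *statistic* $f$ assigns to each student $b$ a real function $f_b$ of a $k$-tuple of papers and of $\xi_b$, where $\xi_b$ is constant for $b\notin S$. Write $\Sigma f=\sum_b f_b(B_b,\xi_b)$, and let $U$ be uniform in $[n]^k$.

**Lemma 1.** *Let $\mathcal F$ be a finite family of statistics that is fixed before step 2, and let $H=\ln|\mathcal F|+3k^2$. With probability at least $1-e^{-k^2}$, every $f\in\mathcal F$ satisfies*
$$\Sigma f\le \frac12\sum_b\ln \mathbb E\, e^{2f_b(U,\xi_b)}+H. \tag{1}$$
*If the statistics take values in $[0,1]$ and $\lambda\in(0,1/2]$ is fixed, then with probability at least $1-2e^{-k^2}$, every $f\in\mathcal F$ satisfies*
$$|\Sigma f-\mu_f|\le 2\lambda\mu_f+H/\lambda,\qquad\text{where }\mu_f=\sum_b\mathbb E f_b(U,\xi_b). \tag{2}$$

*Proof.* By the Egorychev–Falikman theorem [8], an $(n-j)$-regular bipartite graph with $n$ nodes per side has at least $n!(1-j/n)^n\ge n!\,e^{-2j}$ perfect matchings. So $(\pi_1,\dots,\pi_k)$ has density at most $e^{2k^2}$ with respect to $k$ independent uniform permutations.

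Carlen, Lieb, and Loss [5, Theorem 1.1] proved that, for a uniform permutation $\pi$, a uniform $v\in[n]$, and nonnegative functions $F_b$,
$$\mathbb E\prod_bF_b(\pi(b))\le\prod_b\big(\mathbb E F_b(v)^2\big)^{1/2}.$$
Apply this to the $k$ permutations one after another. Then average over the independent $\xi_b$ using Jensen's inequality. We obtain
$$\mathbb E\,e^{\Sigma f}\le e^{2k^2}\prod_b\big(\mathbb E\,e^{2f_b(U,\xi_b)}\big)^{1/2}.$$
Markov's inequality and a union bound give (1). For (2), apply (1) to $\pm\lambda f$ and use $e^z\le1+z+z^2$ for $|z|\le1$. ∎

We will apply Lemma 1 to only $O(\ell^2)$ families. We say that a statement holds *with high probability* if it holds whenever all these applications succeed. The complementary event has probability $o(k^{-2})$, so it does not affect our error bounds.

We need two facts about reliable graders.

**Lemma 2.** *Consider a grader of quality at least $q$.*

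*(a) With probability $1-e^{-\Omega(\ell^2)}$, she moves every paper by fewer than $\ell^2$ positions.*

*(b) Let $\sigma$ and $\sigma'$ be orders of her bundle that differ on at least $\ell^7$ pairs. There is a test, depending only on $\{\sigma,\sigma'\}$ and $q$, that reads her report and selects one of the two orders. If either order is the correct one, the test selects it with probability $1-e^{-\Omega(\ell^2)}$.*

*Proof.* Put $\theta=(1-q)/q$. Braverman and Mossel [2] show that a given paper moves by $j$ or more positions with probability at most $2\theta^j/(1-\theta)$. A union bound gives (a).

For (b), suppose first that the positions of some paper in $\sigma$ and $\sigma'$ differ by at least $2\ell^2$. Select the order in which its position is nearer to the reported one, and apply (a).

Otherwise, the two papers of any disagreeing pair are fewer than $4\ell^2$ positions apart in $\sigma$. The segment of $\sigma$ that they span contains a disagreeing pair that is adjacent in $\sigma$. Each adjacent pair lies in at most $16\ell^4$ such segments. Hence there are $r\ge\ell^3/32$ disjoint disagreeing pairs that are adjacent in $\sigma$. Condition on the report up to swaps within these pairs, and let $X$ count the pairs reported in their $\sigma$-order.

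If $\sigma$ is correct, each swap changes the number of inversions by exactly one. So $X$ is binomial with success probability at least $q$. If $\sigma'$ is correct, putting a pair into its $\sigma$-order increases the number of inversions. The conditional law is then a decreasing function on $\{0,1\}^r$, and by Harris's inequality $X$ is stochastically at most $\mathrm{Bin}(r,1/2)$. Compare $X$ with $(q+1/2)r/2$ and apply Hoeffding's inequality. ∎

## 3 Analysis of the aggregation rule

Our main result is the following.

**Theorem 3.** *There is a scheme that uses the random bundle graph, lets the instructor read at most $2k^{2t+22}$ papers, and has error $O(k^{-1-1/t}\ln^{26}k)$. If $\alpha>1/2$, the same error is achieved without the instructor.*

The rule first finds at most $1/\alpha$ rough rankings, one of which is accurate except on a small set of outliers. It uses the rough ranking to convert the reports into votes on whether papers lie above given thresholds. From the votes it computes a list of possible corrections, whose length does not depend on $n$. Finally, the instructor picks from the list.

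We use the parameters
$$\delta=\frac1{\lfloor k/\ell^8\rfloor},\qquad \varepsilon=\ell^{25}k^{-1-1/t},\qquad K=\lfloor\ell^{10}\rfloor,\qquad T=k^{2d+16}.$$
Call $\rho$ *admissible* if $\rho=2^i\lceil\varepsilon n\rceil/n$ for an integer $i\ge0$ and $\rho\le 1/(k\ell)$. For admissible $\rho$, put $M=M(\rho)=n\binom kd\rho^d$. Since $\binom kd\ge(k/d)^d$ and $25t\ge10d+5$,
$$M\ge d^{-d}\,\ell^5K^d\rho n. \tag{3}$$

Call a reliable student *regular* if she moves every paper by fewer than $\ell^2$ positions and, for each $j=1,\dots,1/\delta$, her bundle has at least $\delta k/2$ papers $v$ with $x(v)\in((j-1)\delta,j\delta]$.

**Lemma 4.** *The following hold with high probability.*

*(P1) For every set $Y$ of papers and every integer $h\ge20k|Y|/n+3\ell$,*
$$\sum_{b:\,|B_b\cap Y|>h}|B_b\cap Y|=O\big(\ell(|Y|+n/k^3)\big).$$

*(P2) For every admissible $\rho$, every set $A$ of $\rho n$ papers, and $j\in\{1,d\}$, at least $(\alpha-o(1))n\binom kj\rho^j$ reliable students have exactly $j$ papers of $A$.*

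*(P3) For the same $\rho$ and $A$, $\ \sum_b\min\big\{\binom{|B_b\cap A|}d,K^d\big\}\le(1+o(1))M$.*

*(P4) At most $3n/k^3$ reliable students are not regular.*

*Proof.* For (P1), let $X$ count the entries of $U$ in $Y$, and let $f_b=X\mathbf 1\{X>h\}$. Then
$$\mathbb E\,e^{2f_b}\le1+e^{-h}\,\mathbb E\,e^{3X}\le1+e^{-h+20k|Y|/n}\le1+k^{-3}.$$
For each of $O(\ell)$ values $i\ge0$, apply (1) to the pairs $(Y,h)$ with $|Y|\le2^in/k^3$ and $h\le k$. This family has $H=O(\ell\,2^in/k^3)$.

For (P2) and (P3), apply (2) with $\lambda=1/\ell$ and $H=O(\ell\rho n)$, after dividing the summands of (P3) by $K^d$. The mean in (P2) is at least $\alpha n\binom kj\rho^j(1-\rho)^k$, and $(1-\rho)^k=1-o(1)$. The mean in (P3) is at most $M$. The additive terms are $O(\ell^2\rho n)$ and $O(K^d\ell^2\rho n)$, respectively. They are negligible by (3) and because $\ell^2=o(k)$.

For (P4), Lemma 2(a) and a Chernoff bound show that a reliable student with bundle $U$ is irregular with probability at most $k^{-3}$. Apply (2) with $\lambda=1/2$. ∎

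We can now find the rough rankings.

**Lemma 5.** *With high probability, one can compute from the graph and the reports a list of at most $1/\alpha$ rankings that contains a ranking $y$ with the following property. There is a set $Z$ of $O(\ell^7n/k)$ papers such that $|x(v)-y(v)|\le\delta$ for all $v\notin Z$, and $x$ and $y$ differ on at most $\delta^2n^2$ pairs disjoint from $Z$.*

*Proof.* Let $\mathcal Y$ consist of the rankings obtained by giving each paper a class in $[k^3]$ and sorting by class, with ties broken by index. Then $\ln|\mathcal Y|\le3n\ell$. Let $\bar x\in\mathcal Y$ be given by the classes $\lceil k^3x(v)\rceil$. It differs from $x$ on at most $n^2/k^3$ pairs.

Call two rankings *far* if their inversion graph has a subgraph with maximum degree at most $n/k$ and at least $32\ell^7n^2/k^2$ edges. We claim that $U$ spans at least $\ell^7$ edges of such a subgraph with probability $1-e^{-\Omega(\ell^7)}$.

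To see this, include each paper in a random set independently with probability $p=1-e^{-k/(2n)}\in[k/(4n),k/(2n)]$. The number $X$ of spanned edges has mean $\mu\ge2\ell^7$. Janson's inequality [10] states that $\Pr[X\le\mu/2]\le\exp(-\mu^2/(8\Delta))$, where $\Delta$ is the expected number of ordered pairs of intersecting spanned edges, equal pairs included. Here $\Delta\le\mu(1+2pn/k)\le2\mu$. The random set can be generated by a Poisson$(k/2)$ number of uniform draws, and this number is at most $k$ with probability at least $1/2$. So $U$ spans fewer than $\ell^7$ edges with probability at most $2e^{-\mu/16}$, as claimed.

Say that a student *backs $y$ against $y'$* if these rankings differ on at least $\ell^7$ pairs of her bundle and the test of Lemma 2(b), applied to her report, selects the order given by $y$. No student backs two rankings against each other.

For each $y'\in\mathcal Y$ that is far from $\bar x$, let $f_b$ indicate that $b$ is reliable, her papers lie in $k$ different classes of $\bar x$, and she does not back $\bar x$ against $y'$. On such a bundle, $\bar x$ gives the correct order. Hence $\mathbb Ef_b\le e^{-c\ell^2}$ for a constant $c>0$. Applying (1) to $(c\ell^2/2)f$ gives $\Sigma f=O(n/\ell)$ for all these $y'$ at once. By (2), only $O(n/k)$ bundles contain two papers of the same class.

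Call $y\in\mathcal Y$ *credible* if there is a set $S_y$ of at least $\alpha n$ students such that, for every $y'\in\mathcal Y$ far from $y$, all but $n/\sqrt\ell$ members of $S_y$ back $y$ against $y'$. We have just shown that $\bar x$ is credible, with $S_{\bar x}=S$. Our list is a maximal family of pairwise far credible rankings. Their sets $S_y$ pairwise share at most $2n/\sqrt\ell$ students. Since $(\lfloor1/\alpha\rfloor+1)\alpha>1$, there are at most $1/\alpha$ of them. By maximality, some member $y$ is not far from $\bar x$.

Let $\Gamma$ be a maximal subgraph of the inversion graph of $x$ and $y$ with degrees at most $n/k$. It has at most $32\ell^7n^2/k^2+n^2/k^3\le\delta^2n^2$ edges. Let $Z$ be its set of nodes of degree $\lfloor n/k\rfloor$, so that $|Z|=O(\ell^7n/k)$. By maximality, every inversion disjoint from $Z$ belongs to $\Gamma$. A paper outside $Z$ is therefore in at most $n/k+|Z|\le\delta n$ inversions, which bounds its displacement. ∎

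Fix $y$ and $Z$ as in Lemma 5. The set $Z$ is unknown to the rule, and it may by itself cause error about $1/k$. To locate its papers, consider the *thresholds* $s\in\{\delta,2\delta,\dots,1-\delta\}$.

A paper $v$ is an *anchor* for $s$ if $|y(v)-s|\le2\delta$. At threshold $s$, a student *votes* $+1$ on a paper of her bundle if she reports it after more than half of the anchors in her bundle, and $-1$ otherwise. The votes can be computed from $y$ and the reports. For the analysis, define
$$D_s=\{v:|x(v)-s|>4\delta\},\qquad \chi_s(v)=\operatorname{sign}(x(v)-s)\quad(v\in D_s),$$
$$Y_s=\{v\in Z:\ |y(v)-s|\le2\delta\ \text{ or }\ |x(v)-s|\le\delta\}.$$
Observe that $\sum_s|Y_s|\le8|Z|$.

**Lemma 6.** *With high probability, for every threshold $s$, all but at most $\max\{\varepsilon n,|Y_s|\}$ reliable students vote $\chi_s(v)$ on every paper $v\in D_s$ in their bundles.*

*Proof.* Consider a regular student with fewer than $\delta k/4$ papers of $Y_s$. Call an anchor *good* if it is not in $Z$. Every paper outside $Z$ with $x(v)\in(s,s+\delta]$ is a good anchor. So she has more than $\delta k/4$ good anchors and fewer than $\delta k/4$ other anchors.

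The true position of a good anchor is within $3\delta$ of $s$. By regularity, in the correct order of her bundle it is at least $\delta k/2>2\ell^2$ positions away from every paper of $D_s$. She therefore orders every paper of $D_s$ correctly against every good anchor, and her votes on $D_s$ are correct.

The remaining reliable students are counted by (P4) and by (P1) with $h=\lfloor\delta k/5\rfloor$. The latter applies because $k|Y_s|/n=O(\ell^7)$. Their number is at most $3n/k^3+o(|Y_s|+n/k^3)$. ∎

The next lemma is the central step, and the only place where we use $\alpha>2^{-d}$. A *labeling* is a map $[n]\to\{\pm1\}$.

**Lemma 7.** *With high probability, the following holds for every admissible $\rho$, every labeling $g$, and all possible $\pm1$ votes of the students on the papers in their bundles. From these data and the graph one can compute a list of $\exp(O(T\ell^2))$ labelings with the following property. Suppose that $D\subseteq[n]$ and $\chi:D\to\{\pm1\}$ satisfy:*

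*(i) at most $10\delta n$ papers lie outside $D$ or have $\chi(v)\ne g(v)$;*

*(ii) all but at most $\rho n$ reliable students vote $\chi(v)$ on every paper $v\in D$ in their bundles.*

*Then some labeling in the list differs from $\chi$ on only $O(\ell\rho n)$ papers of $D$.*

*Proof.* We first confine the mistakes of $g$ to a small known set. Call a student *moderate* if she votes against $g$ on at most $\ell^9$ papers. Let $W$ be the set of papers on which at least $\alpha k/4$ moderate students vote against $g$. Then $|W|\le4\ell^9n/(\alpha k)$.

Apply (P1) with $h=\lfloor\ell^9\rfloor$ to the set in (i). It shows that only $O(n/k)$ students who vote according to $\chi$ fail to be moderate. Suppose that $\chi\ne g$ on a set $A\subseteq D\setminus W$ of size $\rho n$. By (P2), at least $(\alpha-o(1))k\rho n$ reliable students have a paper of $A$. All but $\rho n+O(n/k)=o(k\rho n)$ of them are moderate and vote against $g$ on that paper. The definition of $W$ allows fewer than $\alpha k\rho n/4$ such students, a contradiction. So $g$ makes fewer than $\rho n$ mistakes on $D\setminus W$.

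Next we split $W$ into parts that rarely crowd a bundle. Let $W_0=W$. While $|W_i|\ge\rho n$, let $W_{i+1}$ consist of the papers of $W_i$ that lie in more than $\ell^2$ bundles with more than $K$ papers of $W_i$. By (P1), $|W_{i+1}|=O(|W_i|/\ell)\le|W_i|/2$. We obtain $O(\ell)$ parts $W_i\setminus W_{i+1}$ and a remainder of fewer than $\rho n$ papers. Each part $P$ has the following property:
$$\text{every paper of $P$ lies in at most $\ell^2$ bundles with more than $K$ papers of $P$.} \tag{4}$$

It suffices to construct, for each part $P$, a list of $\exp(O(T\ell))$ labelings, one of which makes fewer than $\rho n$ mistakes on $P\cap D$. We then combine the lists in all possible ways and use $g$ outside the parts.

Fix $P$. Let $\mathcal Q$ be the set of pairs $(b,u)$ such that $B_b$ has at most $K$ papers of $P$, and $u$ is a tuple of $d$ of these papers, listed in the order in which they occur in the tuple $B_b$. Each student contributes at most $K^d$ pairs.

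A *signed set* is a map $a:[n]\to\{0,\pm1\}$ with exactly $\rho n$ nonzero values. It *covers* a tuple $u$ if it is nonzero on all entries of $u$. A pair $(b,u)$ *confirms* $a$ if $b$ votes $a(v)$ on each entry $v$ of $u$. Put $\gamma=(\alpha-2^{-d})/5>0$. Call a signed set *popular* if at least $(2^{-d}+4\gamma)M$ pairs of $\mathcal Q$ confirm it. The rule can check popularity.

For every $A\subseteq P\cap D$ of size $\rho n$, the signed set $\chi\mathbf 1_A$ is popular. Indeed, by (P2), (ii), and (4), at least $(\alpha-o(1))M-\rho n-\ell^2\rho n$ pairs confirm it, and this is $(\alpha-o(1))M$ by (3).

The liars can make many other signed sets popular. However, they cannot make many nearly orthogonal ones popular. Write $\langle a,a'\rangle=\frac1n\sum_va(v)a'(v)$.

**Claim 8.** *With high probability, for every $P$ and all votes, there are no $T$ popular signed sets $a_1,\dots,a_T$ with $|\langle a_i,a_j\rangle|\le1/T$ for all $i\ne j$.*

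*Proof.* Suppose there are. We will see that their sign patterns are balanced on almost all tuples in $[n]^d$, but unbalanced on many tuples that occur in bundles. We will then describe these tuples too concisely for a random graph.

For $u\in[n]^d$ and $R\in\{\pm1\}^d$, let $\varphi_R(u)$ be the fraction of indices $i$ with $a_i(u_j)=R_j$ for all $j$. Let $\varphi=\sum_R\varphi_R$. Expanding $\prod_j\frac12\big(|a_i(u_j)|+R_ja_i(u_j)\big)$ gives
$$\varphi_R(u)-2^{-d}\varphi(u)=2^{-d}\sum_{\emptyset\ne J\subseteq[d]}\psi_J(u)\prod_{j\in J}R_j,$$
where
$$\psi_J(u)=\frac1T\sum_i\prod_{j\in J}a_i(u_j)\prod_{j\notin J}|a_i(u_j)|.$$
For uniform $u$ and nonempty $J$,
$$\mathbb E\,\psi_J(u)^2=\frac1{T^2}\sum_{i,i'}\langle a_i,a_{i'}\rangle^{|J|}\,\langle|a_i|,|a_{i'}|\rangle^{d-|J|}\le\frac2T.$$
By Markov's inequality, all but a fraction $2^{d+1}T^{-1/2}=2^{d+1}k^{-d-8}$ of the tuples satisfy
$$|\varphi_R(u)-2^{-d}\varphi(u)|\le T^{-1/4}\le k^{-5}\quad\text{for all }R. \tag{5}$$

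For $(b,u)\in\mathcal Q$, let $R(b,u)$ be the vector of votes of $b$ on $u$. Averaging popularity and (P3) over the $a_i$ gives
$$\sum_{\mathcal Q}\varphi_{R(b,u)}(u)\ge(2^{-d}+4\gamma)M,\qquad\sum_{\mathcal Q}\varphi(u)\le(1+o(1))M.$$
Call $(b,u)$ *biased* if $\varphi_{R(b,u)}(u)>(2^{-d}+3\gamma)\varphi(u)$. Then the sum of $\varphi(u)$ over the biased pairs is at least $(\gamma-o(1))M$. Pairs with $\varphi(u)\le k^{-3}$ contribute at most $nK^d/k^3$, which is $o(M)$ by (3) and $\rho\ge k^{-2}$. Hence, for one of the $O(\ell)$ values $\tau=2^ik^{-3}<1$ with $i\ge0$, the set $\mathcal Q'$ of biased pairs with $\tau<\varphi(u)\le2\tau$ has size $\Omega(M/(\tau\ell))$.

Sample $L=\lceil\ell^2/\tau\rceil$ of the $a_i$ uniformly with replacement. Let $c_R(u)$ count the samples with pattern $R$ on $u$, and let $c=\sum_Rc_R$. Define
$$\mathcal X=\big\{u\in[n]^d:\ c(u)\le4\tau L\ \text{ and }\ c_R(u)-2^{-d}c(u)\ge\gamma\tau L\text{ for some }R\big\}.$$

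Take $(b,u)\in\mathcal Q'$ and $R=R(b,u)$. The variable $c(u)$ has mean at most $2\tau L$, and $c_R(u)-2^{-d}c(u)$ has mean at least $3\gamma\tau L$. Both have variance at most $2\tau L$. Since $\tau L\ge\ell^2$, Chebyshev's inequality gives $\Pr[u\in\mathcal X]=1-o(1)$.

Now take a tuple $u$ satisfying (5). If $\varphi(u)>8\tau$, a Chernoff bound gives $\Pr[c(u)\le4\tau L]\le e^{-\tau L}$. If $\varphi(u)\le8\tau$, then $c_R(u)-2^{-d}c(u)$ is a sum of independent terms in $[-1,1]$, with total mean at most $\gamma\tau L/2$ and variance at most $8\tau L$, so Bernstein's inequality applies. In both cases $\Pr[u\in\mathcal X]\le e^{-\Omega(\ell^2)}$.

By Markov's inequality, there is therefore a sample for which $|\mathcal X|\le k^{-d-3}n^d$ and at least half of the pairs of $\mathcal Q'$ have their tuple in $\mathcal X$. For this sample, the number of bundles containing a tuple of $\mathcal X$ as a subsequence is
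$$\Omega\big(M/(\tau\ell K^d)\big). \tag{6}$$

On the other hand, given $\rho$ and $\tau$, the set $\mathcal X$ is determined by $L$ signed sets. Consider all sets of size at most $k^{-d-3}n^d$ that arise in this way from any $L$ signed sets on $[n]$. This family does not depend on the graph, on $P$, or on the votes, and it has $H=O(L\ell\rho n)$. For each of its members, $U$ contains a tuple from that member with probability at most $\binom kdk^{-d-3}\le k^{-3}$. By (2) with $\lambda=1/2$, the number of bundles containing a tuple of $\mathcal X$ is at most
$$2n/k^3+2H=O(\ell^3\rho n/\tau).$$
Together with (6), this gives $M=O(\ell^4K^d\rho n)$, contradicting (3). ∎

We finish the proof of Lemma 7 with two ideas from learning theory. A maximal nearly orthogonal family supplies weak predictors [1], and the minimax theorem combines weak predictors into a strong one [9].

Let $a_1,\dots,a_r$ be a maximal family of popular signed sets whose pairwise inner products are at most $1/T$ in absolute value. By Claim 8, $r<T$. Every popular signed set $a$ has $|\langle a,a_i\rangle|>1/T$ for some $i$. This follows from maximality if $a$ is outside the family, and from $\rho>1/T$ otherwise.

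We may assume $|P\cap D|\ge\rho n$, since otherwise any labeling will do. Let $\mathcal W$ be the polytope of weight vectors $\omega\in[0,1]^{P\cap D}$ with sum $\rho n$. Given $\omega\in\mathcal W$, consider the points $\omega'\in\mathcal W$ with $\langle\chi\omega',a_i\rangle=\langle\chi\omega,a_i\rangle$ for all $i$. They form a polytope cut out of the cube by at most $T$ equations, so a vertex of it has at most $T$ fractional coordinates. Round these while preserving their sum. The result is the indicator of a set $A$ of size $\rho n$, and each inner product has changed by at most $T/n\le1/(2T)$. Since $\chi\mathbf 1_A$ is popular,
$$\max_i|\langle\chi\omega,a_i\rangle|\ge\frac1{2T}\qquad\text{for every }\omega\in\mathcal W.$$

By the minimax theorem, there is a single combination $F=\sum_i\beta_ia_i$ with $\sum_i|\beta_i|\le1$ such that $\langle\chi\omega,F\rangle\ge1/(2T)$ for all $\omega\in\mathcal W$. Fewer than $\rho n$ papers of $P\cap D$ have $\chi(v)F(v)<1/(2T)$, since the indicator of $\rho n$ such papers would violate this inequality.

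Rounding the $\beta_i$ to multiples of $1/(4T^2)$ changes $F$ by at most $1/(4T)$ everywhere. So the signs of all combinations with such coefficients in $[-1,1]$, with $\operatorname{sign}0=+1$, form the required list for $P$. There are at most $(8T^2+1)^T$ of them. ∎

*Proof of Theorem 3.* We first show how to assemble a ranking from $y$ and one labeling per threshold. Let $z(v)$ be $\delta$ times the number of thresholds at which $v$ has label $+1$. Put $z'(v)=y(v)$ if $|z(v)-y(v)|\le11\delta$, and $z'(v)=z(v)$ otherwise. Sort the papers by $z'$.

Suppose that the labeling for $s$ differs from $\chi_s$ on $e_s$ papers of $D_s$. Let $w(v)$ count the thresholds at which $v$ is one of these papers. A paper lies outside $D_s$ for at most nine thresholds. Hence $|z(v)-x(v)|\le(10+w(v))\delta$, and so
$$|z'(v)-x(v)|\le(21+w(v))\delta.$$
Moreover, $z'=y$ outside $Z'=Z\cup\{v:w(v)\ge1\}$.

At most $\delta^2n^2$ misordered pairs are disjoint from $Z'$. Charge every other misordered pair to an endpoint $v\in Z'$ whose value of $w$ is at least that of the other endpoint. The two true positions are then within $2(21+w(v))\delta$, so $v$ is charged at most $4(21+w(v))\delta n$ times. Since $|Z|\le\delta n$ and $\sum_vw(v)=\sum_se_s$, the assembled ranking has error
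$$O\Big(\delta^2+\frac\delta n\sum_se_s\Big).$$
There are fewer than $1/\delta$ thresholds, and $\sum_s|Y_s|=O(\ell^7n/k)$. So the error is $O(\ell\varepsilon+\ell^{23}/k^2)=O(\ell\varepsilon)$, as required, provided that
$$e_s=O(\ell\varepsilon n+\ell^8|Y_s|)\quad\text{for every }s. \tag{7}$$

*With the instructor.* For each threshold $s$, let $g_s(v)=+1$ if $y(v)>s$ and $g_s(v)=-1$ otherwise. The candidates for $s$ are $g_s$ and all labelings that Lemma 7 produces from $g_s$ and the votes at $s$, over all admissible $\rho$.

Some candidate satisfies (7). On $D_s$, the labeling $g_s$ is wrong only on papers of $Z$, and at most $8\delta n+1$ papers lie outside $D_s$. So condition (i) holds. Let $\rho$ be the least number of the form $2^i\lceil\varepsilon n\rceil/n$, $i\ge0$, with $\rho n\ge|Y_s|$. If $\rho$ is admissible, Lemma 6 gives condition (ii), and Lemma 7 gives $e_s=O(\ell\rho n)$. If not, then $|Y_s|>n/(2k\ell)$, and $g_s$ itself has $e_s\le|Z|=O(\ell^8|Y_s|)$.

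The rule assembles a ranking for every member of the list of Lemma 5 and every choice of candidates. This gives at most $\exp(O(T\ell^2/\delta))\le\exp(k^{2t+19})$ rankings, one of which has error $O(\ell\varepsilon)$.

The instructor compares $k^{2t+22}$ independent uniform pairs of papers, and the rule outputs a listed ranking that misorders the fewest of them. By multiplicative Chernoff bounds and a union bound, with probability at least $1-k^{-2}$ every listed ranking of error $\eta$ has empirical error between $\eta/2-O(k^{-3})$ and $2\eta+O(k^{-3})$. So the expected error of the output is $O(\ell\varepsilon)$.

*Without the instructor, for $\alpha>1/2$.* The list of Lemma 5 now consists of $y$ alone. At each threshold, label every paper by the majority of its $k$ votes. Put $\alpha'=(\alpha+1/2)/2$. By (P2) with $j=1$, fewer than $\lceil\varepsilon n\rceil$ papers have fewer than $\alpha'k$ reliable graders. Any other mislabeled paper of $D_s$ receives at least $(\alpha'-1/2)k$ wrong votes from reliable students. By Lemma 6 there are at most $k\max\{\varepsilon n,|Y_s|\}$ such votes in total. Hence $e_s=O(\varepsilon n+|Y_s|)$, which gives (7). ∎

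## 4 Lower bounds

We now show that the exponent in Theorem 3 is optimal for every $\alpha$, even with a far larger budget for the instructor.

**Theorem 9.** *Every scheme in which the instructor reads at most $n/k^3$ papers has error $\Omega(k^{-1-1/t})$. This holds for every distribution over bundle graphs, even if all reliable students grade perfectly.*

*Proof.* We use the inequality of Diaconis and Graham [7]: rankings $x$ and $y$ differ on at least $\frac n2\sum_v|x(v)-y(v)|$ pairs.

*Case $\alpha\le1/2$.* Here $\alpha\le2^{-t}$. Let $x$ be uniformly random, and let each student independently be reliable with probability $2^{-t}$.

Put $p=k^{-1-1/t}$. In any bundle graph, select each paper independently with probability $p$, and discard one paper from each set of $t+1$ selected papers that share a bundle. The expected number of remaining papers is at least
$$np-n\binom k{t+1}p^{t+1}\ge np/2.$$
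So some set of at least $np/2$ papers, depending only on the graph, meets every bundle at most $t$ times. Form $\nu=\lfloor np/4\rfloor$ disjoint pairs from it.

Condition on the graph, on the positions of the unpaired papers, and on the two positions occupied by each pair. What remains unknown is one independent fair bit per pair, which gives its internal order. If a bundle meets $j\le t$ pairs, its correct order is determined by $j$ of these bits.

The liars now make the reports uninformative, by the same idea as in the lower bound of Meister and Valiant [12]. An unreliable student whose bundle meets $j$ pairs draws a string of $j$ bits and reports the order that it would imply. She draws the true string with probability $(2^{-j}-2^{-t})/(1-2^{-t})$, and each other string with probability $2^{-j}/(1-2^{-t})$. After averaging over who is reliable, all students use independent uniform strings. So the reports are independent of the true bits.

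Reveal to the instructor the bit of every pair from which she reads a paper. Given everything she has seen, the other bits remain independent and fair. The output therefore misorders each untouched pair independently with probability $1/2$.

Call a pair *wide* if its true positions differ by at least $1/100$. A given pair fails to be wide with probability at most $1/40$. So with probability at least $19/20$, at least $\nu/2$ pairs are wide. The instructor touches only $o(\nu)$ pairs. Hence, with probability at least $19/20-o(1)$, the output $y$ misorders at least $\nu/10$ wide pairs. Each of them contributes at least $1/100$ to $\sum_v|x(v)-y(v)|$, so the error is then $\Omega(\nu/n)=\Omega(p)$.

By the central limit theorem, $|S|\ge\alpha n$ with probability at least $1/2-o(1)$. Both events thus hold together with probability at least $1/3$. It follows that some fixed $x$ and $S$ with $|S|\ge\alpha n$ give expected error $\Omega(p)$.

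*Case $\alpha>1/2$.* Here $t=1$, and no liars are needed. The argument is the usual one of revealing everything except one paper. Let everybody grade perfectly, and obtain $x$ by sorting independent uniform scores $\zeta_v\in[0,1]$.

Fix $v$, and condition on the graph, the reports, the other scores, and the scheme's random choices. These determine whether the instructor reads $v$ and, if she does not, the output $y$. The score $\zeta_v$ is now uniform on an interval. Each endpoint of the interval is $0$, $1$, or the score of one of the at most $k(k-1)$ papers sharing a bundle with $v$. By a union bound, the interval has length at least $1/(4k^2)$ with probability at least $3/4$. Therefore
$$\mathbb E|y(v)-\zeta_v|\ge\frac{3/4-\Pr[v\text{ is read}]}{16k^2}.$$
Also, $\mathbb E|x(v)-\zeta_v|=O(n^{-1/2})=o(k^{-2})$. Summing over $v$ gives error $\Omega(k^{-2})$. ∎

The proof for $\alpha\le1/2$ works unchanged if reliable students report the exact true positions of their papers. So, when reliable students are not a majority, even perfectly calibrated cardinal grades cannot improve the exponent.

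The instructor is indispensable in that range. For even $n$, let half of the class grade according to a ranking and the other half according to its reverse. Either half could be the reliable one, and every output has error at least $1/2$ with respect to one of the two rankings.

Finally, it matters that the unreliable students are determined before the papers are distributed.

**Theorem 10.** *Fix $\alpha<1$. Suppose instead that all students first produce Mallows reports of quality at least $q$, and that the adversary then overwrites at most $(1-\alpha)n$ reports of its choice. Then error $O(\ln^7k/k)$ is achievable with an instructor who reads at most $2k$ papers. Error $\Omega(1/k)$ is unavoidable if she reads at most $n/k^3$ papers.*

*Proof.* Run the probabilistic part of the proof of Lemma 5 on the original reports, with all students reliable. After the corruption, $\bar x$ is still credible, with $S_{\bar x}$ the set of untouched students. So one of at most $1/\alpha$ listed rankings has error $O(\delta^2+|Z|/n)=O(\ell^7/k)$. Selecting from the list with $k$ random pairs, as in the proof of Theorem 3, costs a constant factor and an additive $O(\ell/k)$.

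For the lower bound, let $x$ be uniformly random. Choose $\lfloor(1-\alpha)n/k\rfloor$ papers and replace the reports of all their graders by fixed orders. Pair up these papers. The reports are independent of the internal orders of the pairs, so the count of wide pairs in the proof of Theorem 9 gives error $\Omega(1/k)$. ∎

## 5 Discussion

Theorems 3 and 9 determine the optimal exponent for every constant fraction of reliable students. The exponent is the same for all instructor budgets between $2k^{2t+22}$ and $n/k^3$. It also does not depend on how noisy the reliable students are, as long as their quality is bounded away from $1/2$. A random distribution of the papers attains it for every $\alpha$. By Theorem 10, the entire polynomial gain over $1/k$ is lost if students can recruit their graders after the distribution, which is an argument for keeping graders anonymous.

Our results identify what is possible in principle, and they do not yet give a practical method. The rule searches over exponentially many rankings and signed sets. The guarantees need large $k$ and $n$, and we have not tried to optimize the powers of $\ln k$ or the instructor's budget. In particular, they say nothing about the small bundles used in the experiments of [3]. The order $1/k^2$ that we obtain, up to logarithmic factors, for $\alpha>1/4$ is the one conjectured there for random serial dictatorship with perfect graders, but we obtain it with a different rule.

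The main open question is whether a polynomial-time rule attains the same exponents. For $t\ge2$, finding a popular signed set is a sparse constraint satisfaction problem with at least three variables per constraint, so efficient rules may face worse exponents. It would also be interesting to find the correct logarithmic factors, and to let $\alpha$ decrease with $k$.
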